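# Supervised Learning on Pairs Suffices for General Function Class Representation Learning in Multitask MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In practice, a representation shared by many reinforcement learning (RL) tasks is trained with supervised losses. The known guarantees for general representation classes use stronger tools: optimistic search over confidence sets, min–max optimization, or a likelihood model of the next state. We prove that supervised learning is enough. Consider $M$ low-rank MDPs that share an unknown $k$-dimensional representation from an arbitrary class $\Phi$. We give a polynomial-time reduction from online RL in these tasks to agnostic least-squares regression with one head per task, on single inputs and on pairs of consecutive inputs. The regression algorithm is a black box and may be improper. The reduction needs no eluder dimension, reachability, task diversity or simulator.

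For an unknown linear representation in dimension $d$, it gives a polynomial-time algorithm whose number of episodes per task is independent of $d$ once $M\ge d^2$. We also show that pairs cannot be dropped: an agent that can optimize exactly over $\Phi$, but only one level at a time, needs exponentially many operations.

## 1 Introduction

Multitask representation learning fits one backbone $\phi$ to the data of many tasks and gives each task a linear head. In supervised learning its benefit is well understood, since the cost of learning the backbone is paid once [1]. In RL the agent must also collect the data, and it must do so before it knows the representation.

Lu, Zhao, Du and Huang [2] studied this problem for a general class $\Phi$. Their regret bounds scale with $\sqrt{\dim_E\cdot MT(Mk+\log\mathcal N(\Phi))}$, where $T$ counts episodes, $\dim_E$ is the eluder dimension [3] and $\mathcal N$ is a covering number. Two obstacles separate such bounds from the neural networks that motivate them, and both are noted in [2]. First, the eluder dimension of a network can be exponentially large [4]. Second, the algorithm optimizes over a confidence set in function space, and no efficient way to do so is known even for linear $\Phi$.

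This leaves a basic question, which to our knowledge was open even for a single low-rank MDP:

> If supervised learning with a representation class is efficient, is RL with that class efficient too, and does it inherit the multitask saving?

### 1.1 Our Contribution

We answer both parts affirmatively, provided that the supervised learner is agnostic and can be run on pairs of inputs.

**Reduction to Supervised Learning.** Suppose that some algorithm competes in squared loss with the multihead predictors $\langle\phi(z),w_i\rangle$, and with products of two such predictors, using $n$ examples. We find policies that are $\epsilon$-optimal on average over the tasks, using $(n+M)\cdot\mathrm{poly}(k,A,H,1/\epsilon)$ episodes in total (Theorem 1). Here $A$ is the number of actions and $H$ is the horizon. The tasks may have different rewards and dynamics. The learner never has to output a member of $\Phi$, or any representation at all.

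**Predictable Rare Events.** Our main technical contribution is an exploration rule. It searches for events that are rare under the current data but predictable from the preceding step, and rewards the agent for reaching them. A potential argument shows that these events have small total probability. It also shows that they intercept almost every route to unexplored states.

**Polynomial-Time Benefit of Sharing.** Since the learner may be improper, convex relaxations can be used. For an unknown linear representation we obtain a polynomial-time algorithm with $(M+d^2)\cdot\mathrm{poly}(k,A,H,1/\epsilon)$ episodes in total (Theorem 4). For arbitrary $\Phi$, empirical risk minimization gives the factor $Mk+\log\mathcal N(\Phi)$ of [2] without the eluder dimension (Theorem 3).

**Necessity of Pairs.** We construct rank-two MDPs on which every oracle that looks at a single level is exponentially inefficient (Theorem 2). This includes both optimization steps of the MDP algorithm in [2].

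## 2 Related Work

Shared linear representations were studied for bandits in [5, 6], and for bandits and MDPs by Hu et al. [7]. The algorithm of [7] is computationally inefficient, and its cost per task grows with $d$. Multitask results for low-rank MDPs [8, 9] use maximum likelihood over a class that contains the transition kernels. When the features are known, efficient algorithms exist for linear MDPs [10] and under linear Bellman completeness [11, 12].

For a single low-rank MDP with unknown features, polynomial sample complexity follows from the intractable algorithm of [13]. Model-based methods [14, 15], including contrastive ones [16], need a realizable model of the next state. Model-free methods [17, 18] avoid such a model, but solve min–max problems over $\Phi$ and a class of discriminators. Golowich, Moitra and Rohatgi [19] removed these oracles for sparse linear MDPs, using a convex program designed for that case.

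The closest works concern block MDPs, a special case of low-rank MDPs. Misra et al. [20] explore them by classifying real against shuffled transitions. Rohatgi and Foster [21] showed that realizable regression on two contexts is necessary and sufficient for reward-free exploration in block MDPs, and that one context suffices with resets. Without resets, realizable regression on one context does not suffice [22]. For low-rank MDPs, [21] gives cryptographic evidence that the analogous realizable oracle is too weak. We show that an agnostic oracle is sufficient.

Several ingredients are borrowed. Contrasting real and shuffled transitions comes from [20], and appending several uniform actions comes from [17]. Comparing with policies stopped at uncovered states is in the spirit of [18, 19]. Our planner is Policy Search by Dynamic Programming [23]. Lemma 1 is the standard spanner argument [24] for coverability [25, 26], and Lemma 2 is a form of agnostic boosting [27, 28]. The flagging procedure and its analysis are the new part.

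## 3 Preliminaries

### 3.1 Notations

Let $[n]=\{1,\dots,n\}$. For a measure $\nu$, write $\nu(f)=\int f\,d\nu$ and $\|f\|_\nu^2=\nu(f^2)$. The map $\mathrm{clip}$ projects onto $[-1,1]$. The number $\mathcal N(\Phi,\alpha)$ is the size of a smallest $\alpha$-cover of $\Phi$ in the norm $\sup_z\|\phi(z)\|_2$. All functions and sets are assumed measurable. Running time counts arithmetic operations.

### 3.2 Multitask MDP

The $M$ tasks share disjoint state spaces $\mathcal S_1,\dots,\mathcal S_H$, one per level, and a set $\mathcal A$ of $A$ actions. An *input* at level $h$ is $z=(s,a)\in\mathcal Z_h=\mathcal S_h\times\mathcal A$. Task $i$ has its own initial distribution, its own kernels $P_h^{(i)}(\cdot\mid z)$, and rewards in $[0,1]$ with means $r_h^{(i)}(z)$. We write
$$\mathcal P_h^{(i)}V(z)=\int V(s')\,P_h^{(i)}(ds'\mid z).$$

The agent learns only by playing episodes from the initial distribution. Let $v^{(i)}(\pi)$ be the expected total reward of a policy $\pi$ in task $i$. The agent outputs one policy per task, and its error is
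$$\mathrm{Gap}=\frac1M\sum_{i=1}^M\Big(\sup_\pi v^{(i)}(\pi)-v^{(i)}(\hat\pi^{(i)})\Big).$$

### 3.3 Multihead Function Classes

Let $\Phi$ be a class of maps from $\bigcup_h\mathcal Z_h$ to the unit ball of $\mathbb R^k$, and let $D\ge1$. Following [2], the multihead class $\mathcal F_h^{\otimes M}$ consists of the functions
$$f(i,z)=\langle\phi(z),w_i\rangle,\qquad\phi\in\Phi,\quad\|w_i\|_2\le D,$$
that map $[M]\times\mathcal Z_h$ into $[-1,1]$.

The *pair class* $\mathcal G_h^{\otimes M}$ consists of the products $f(i,z)f'(i,z')$, where $f\in\mathcal F_h^{\otimes M}$ and $f'\in\mathcal F_{h+1}^{\otimes M}$ have the same backbone. Such a product is a Siamese network with task-specific heads.

## 4 Main Results for General Function Classes

### 4.1 Assumptions

**Assumption 1 (Shared Representation).** *There is $\phi^\star\in\Phi$ with the following property. For every task $i$, level $h$ and function $V:\mathcal S_{h+1}\to[0,1]$, each of $r_h^{(i)}$ and $\mathcal P_h^{(i)}V$ has the form $\langle\phi^\star(\cdot),w\rangle$ with $\|w\|_2\le D$.*

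This is the usual low-rank model [14]. No class is assumed to contain the next-state distributions.

The assumption is stronger than the low inherent Bellman error used in [2], and some strengthening is necessary once the eluder dimension is removed. In a binary tree with one rewarding leaf, the $2^H$ path indicators form a class with $k=1$ and zero inherent Bellman error. Finding the leaf still takes $\Omega(2^H)$ episodes (compare [13]).

**Assumption 2 (Supervised Learner).** *For each class $\mathcal C\in\{\mathcal F_h^{\otimes M},\mathcal G_h^{\otimes M}\}$ and each $\eta>0$, there is a learner with the following guarantee. It receives $n(\eta)$ independent examples $(i,x,y)$ from any distribution in which $i$ is uniform on $[M]$ and $y\in[-1,1]$. It returns a $[-1,1]$-valued function $\hat f$ such that*
$$\mathbb E\,(\hat f(i,x)-y)^2\le\inf_{f\in\mathcal C}\mathbb E\,(f(i,x)-y)^2+\eta .$$

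Here $x$ is an input or a pair of inputs. The left side also averages over the training sample and the learner's randomness. The function $\hat f$ need not belong to $\mathcal C$.

### 4.2 Algorithm Details

For $\epsilon\in(0,1)$, set
$$L=\lceil20kA^2H^3/\epsilon\rceil,\qquad N=L,\quad\Lambda=L^2,\quad C=L^4,\quad J=L^6,\quad\eta=L^{-18}.$$

Every policy, distribution and set below has one copy per task, and we suppress the task index. The tasks interact only through the learner. Each training example is generated by choosing a uniformly random task and playing fresh episodes in it.

**Roll-ins.** Given policies $\pi_1,\dots,\pi_t$, define the level-$h$ roll-in as follows. Draw $j\in[t]$ and $\tau\in[h]$ uniformly. Follow $\pi_j$ before level $\tau$, and act uniformly from level $\tau$ on. Let $\sigma_h$, $\nu_h$ and $\nu_h'$ be the resulting laws of $s_h$, $z_h$ and $z_{h+1}$. A *transition* is a draw of $(z_h,z_{h+1})$ from this process.

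> **Algorithm 1: Exploration by Predictable Rare Events**
>
> 1. Let $\pi_1$ be the uniform policy.
> 2. For $t=1,\dots,N$:
>    - Form the roll-ins from $\pi_1,\dots,\pi_t$.
>    - Set $U_{h+1}=\mathrm{Flag}(h)$ for $1\le h\le H-2$, and $U_1=U_H=\emptyset$.
>    - Let $\pi_{t+1}$ be the output of Plan with rewards $\mathbf 1_{U_h}$.
> 3. Draw $t\in[N]$ uniformly. Return the output of Plan with the true rewards and the roll-ins of round $t$.

**Flag$(h)$.** Start with $U^0=\emptyset$. For $j=0,\dots,J-1$, do the following.

1. Generate examples from two independent transitions $(z,z')$ and $(\tilde z,\tilde z')$ of the same task. With equal probabilities, output
$$x=(z,z'),\ \ y=\tfrac1\Lambda\mathbf 1\{z'\notin U^j\}\qquad\text{or}\qquad x=(z,\tilde z'),\ \ y=-\mathbf 1\{\tilde z'\notin U^j\}.$$
2. Run Boost on this distribution to obtain a classifier $F_j$ with values in $\{0,1\}$.
3. In each task, draw a fresh *anchor* $z^\circ\sim\nu_h$, and set $U^{j+1}=U^j\cup\{z':F_j(z^\circ,z')=1\}$.

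Return $U^J$, stored as a list of classifiers and anchors.

**Boost.** Start with $p_1=0$. For $b=1,\dots,1/\eta$, let $G_b=\mathbf 1\{p_b>0\}$. Call the learner with labels $(y-p_b(x))/2$ to obtain $\hat f_b$, and set
$$p_{b+1}=\mathrm{clip}\big(p_b+\hat f_b-\sqrt\eta\,G_b\big).$$
Return $G_b$ for a uniformly random $b$.

**Plan.** For $h=H,\dots,1$, generate examples by drawing $z_h\sim\nu_h$ and then following $\hat\pi_{h+1},\dots,\hat\pi_H$. Call the learner on the inputs $z_h$ to obtain $\hat f$.

- With rewards $\mathbf 1_{U_h}$, use the label $\frac1H\sum_{l>h}\mathbf 1_{U_l}(z_l)$, and set $\hat Q_h=\mathbf 1_{U_h}+H\hat f$.
- With the true rewards, use the return from level $h$ divided by $H$, and set $\hat Q_h=H\hat f$.

Let $\hat\pi_h$ be greedy for $\hat Q_h$.

**Mechanism.** Let $S$ be the set of poorly covered states at level $h+2$. This set can be arbitrarily complicated, so we cannot learn it. However, the probability $\ell(z')$ of entering $S$ in one step is linear in $\phi^\star$. So is the probability $g(z)$ of entering it in two steps with a uniform intermediate action.

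The product $g(z)\ell(z')$ therefore lies in the pair class. It has mean $\nu_h(g^2)$ on real transitions and mean $\nu_h(g)^2$ on shuffled ones. If covered states can lead to $S$, the first mean is much larger than the second, so the learner must find some classifier that detects a difference.

Its classifier may look nothing like this product. Low rank forces all next-state distributions to lie below one measure of mass at most $2k$. Every successful classifier uses up part of that measure, which limits how often this can happen.

### 4.3 Sample Complexity Bound

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $\mathbb E[\mathrm{Gap}]\le\epsilon$. It makes $O(HL^{25})$ calls to the learner and plays*
$$O\big(HL^{25}\,(n(L^{-18})+M)\big)$$
*episodes in total, spread equally over the tasks in expectation. Its other work consists of $\mathrm{poly}(L)$ operations and evaluations of learned functions per episode.*

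**Remark.** Exploration is reward-free, since the true rewards appear only in the last step. If the agent can reset to visited states, the same theorem holds using only the learner for $\mathcal F_h^{\otimes M}$ (Appendix A.3).

### 4.4 Lower Bound for Single-Level Oracles

A *black-box agent* receives each visited state as a fresh anonymous token, and can evaluate any $\phi\in\Phi$ at a token and an action. In a *single-level call*, it chooses tokens from one level and any objective that depends only on the values of $\phi$ at those tokens. The oracle returns the first exact minimizer in a fixed ordering of $\Phi$, together with these values.

This covers multihead least squares at one level, with any number of heads. It also covers optimistic search within the resulting confidence set.

**Theorem 2.** *For every $H$, there is a class with $|\Phi|=2^H$, $k=A=2$ and $D=\sqrt2$ for which the following holds. Let a black-box agent use at most $q$ episodes, evaluations and single-level calls in total. Then there is an MDP satisfying Assumption 1, with optimal value $1$, in which the agent ever receives a nonzero reward with probability at most $(H+2)\,q\,2^{-H}$.*

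Once calls on pairs are allowed, Algorithm 1 is a black-box agent that solves these MDPs to constant accuracy with $\mathrm{poly}(H)$ operations, by Theorem 3 below.

## 5 Main Results for Concrete Learners

The most direct learner minimizes the empirical squared loss of the clipped network.

**Theorem 3.** *Under Assumption 1, Algorithm 1 with empirical risk minimization achieves $\mathbb E[\mathrm{Gap}]\le\epsilon$ using*
$$\big(Mk+\log\mathcal N(\Phi,\alpha)\big)\cdot\mathrm{poly}(k,A,H,1/\epsilon,\log D)$$
*episodes in total, where $\alpha=L^{-18}/(64D^2)$.*

Thus the backbone is paid for once, whatever its eluder dimension. The next result needs no oracle.

**Theorem 4.** *Let $\psi(z)\in\mathbb R^d$ be known features. Suppose that at each level the functions $r_h^{(i)}$ and $\mathcal P_h^{(i)}V$, over all tasks and all bounded $V$, lie in an unknown $k$-dimensional subspace of the span of the coordinates of $\psi$. Then there is an algorithm that achieves $\mathbb E[\mathrm{Gap}]\le\epsilon$ in time $\mathrm{poly}(M,d,k,A,H,1/\epsilon)$, using*
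$$(M+d^2)\cdot\mathrm{poly}(k,A,H,1/\epsilon)$$
*episodes in total.*

No norm or conditioning assumption is made on $\psi$. For $M\ge d^2$, each task is played a number of times that does not depend on $d$. To our knowledge, this is the first polynomial-time online RL algorithm with this property.

Known improper learners for nonlinear classes can be used in the same way.

**Corollary 1.** *Suppose that $\|\psi(z)\|_2\le1$, and that at each level $\Phi$ consists of the networks*
$$\phi(z)=k^{-1/2}\big(\mathrm{sigmoid}\langle b_l,\psi(z)\rangle\big)_{l\le k},\qquad\|b_l\|_2\le1 .$$
*Under Assumption 1, $\mathbb E[\mathrm{Gap}]\le\epsilon$ is achievable in polynomial time with $\mathrm{poly}(k,A,H,D,1/\epsilon)$ episodes per task on average.*

## 6 Conclusion

Online RL with an unknown shared low-rank representation reduces to agnostic regression on inputs and pairs of inputs. The reduction preserves both polynomial running time and the multitask saving, and optimization at a single level cannot replace it.

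The result has limitations. Its polynomial factors are large, and it does not give $\sqrt T$ regret. It assumes finitely many actions and exact low rank. We also do not know whether $d^2$ in Theorem 4 can be lowered to $d$ in polynomial time.

## A Sample Complexity Analysis

Put $\kappa=2k$. The symbol $\mathbf E$ averages over the algorithm's randomness and over a uniformly random task. The symbols $\mathbb E^\pi$ and $\mathbb P^\pi$ refer to a trajectory in that task, and $d_h^\pi$ is the law of $z_h$. For a function $f$ on $\mathcal Z_{h+1}$, let
$$K_hf=\mathcal P_h\Big(\frac1A\sum_af(\cdot,a)\Big).$$
Then $\nu_h(K_hf)=\nu_h'(f)$.

### A.1 Main Proof

We state five lemmas and deduce Theorem 1 from them. Their proofs follow in A.2.

**Lemma 1.** *For each task and each $h\ge2$, there is a measure $\mu_h$ on $\mathcal S_h$ of mass at most $\kappa$ such that $P_{h-1}(\cdot\mid z)\le\mu_h$ for all $z$.*

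**Lemma 2.** *Fix a distribution of examples and a $[0,1]$-valued member $F^\star$ of the learner's class. The output $F$ of Boost satisfies $\mathbb E[yF]\ge\mathbb E[yF^\star]-4\sqrt\eta$, where the left side includes the randomness of Boost.*

The next lemma is the central step.

**Lemma 3.** *In each task, let $S\subseteq\mathcal S_{h+2}$ be fixed before the call $U=\mathrm{Flag}(h)$, and let $\ell=\mathcal P_{h+1}\mathbf 1_S$. Then*
$$\mathbf E\,\nu_h'(U)\le\frac{2\kappa}\Lambda,\qquad\mathbf E\,\big\|K_h(\ell\mathbf 1_{U^c})\big\|_{\nu_h}^2\le\Lambda\,\mathbf E\big[\nu_h'(\ell)^2\big]+\frac{2\kappa}J .$$

We now define the uncovered states of a round. For $h\ge3$, take a Hahn decomposition of $\mu_h-C\sigma_h$. This gives a set $S_h$ with $\mu_h\ge C\sigma_h$ on $S_h$ and $\mu_h\le C\sigma_h$ off it. In particular, $\sigma_h(S_h)\le\kappa/C$. Put $S_1=S_2=\emptyset$, and let $E_h$ be the event that $s_l\notin S_l$ for all $l\le h$.

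Under any policy, the law of $s_h$ restricted to $S_h^c$ is at most $C\sigma_h$. For $h\ge3$ this follows from Lemma 1. For $h\le2$ the law of $s_h$ is at most $2A\sigma_h$, because $\tau=1$ with probability at least $1/2$. The action under $\nu_h$ is uniform, so Jensen's inequality gives, for every function $e$ and policy $\pi$,
$$\mathbb E^\pi\Big[\mathbf 1_{E_h}\max_a|e(s_h,a)|\Big]\le\sqrt{CA}\,\|e\|_{\nu_h}.\tag{1}$$

**Lemma 4.** *Let $\hat\pi$ be the output of Plan, and let $c_h$ be the mean rewards it uses, either $\mathbf 1_{U_h}$ or $r_h$. Then*
$$\mathbf E\Big[\sup_\pi\sum_h\mathbb E^\pi[\mathbf 1_{E_h}c_h(z_h)]-\sum_hd_h^{\hat\pi}(c_h)\Big]\le\xi:=2H^2\sqrt{CA\eta}.$$

**Lemma 5.** *Let $U_{t,h}$ be the set flagged at level $h$ in round $t$. Then*
$$\frac1N\sum_{t=1}^N\sum_{h=1}^H\mathbf E\,d_h^{\pi_{t+1}}(U_{t,h})\le\frac{3\kappa A^2H^2}L .$$

*Proof of Theorem 1.* Fix a round $t$, and let $\ell_{h+1}=\mathcal P_{h+1}\mathbf 1_{S_{h+2}}$. Decomposing by the first uncovered state gives, for every policy $\pi$,
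$$\mathbb P^\pi(E_H^c)=\sum_{h=1}^{H-2}\mathbb E^\pi\big[\mathbf 1_{E_{h+1}}\ell_{h+1}(z_{h+1})\big].$$

Use $\ell_{h+1}\le\mathbf 1_{U_{h+1}}+\ell_{h+1}\mathbf 1_{U_{h+1}^c}$. In the second term, replace $E_{h+1}$ by $E_h$ and sum over all actions at level $h+1$. Then (1) gives
$$\mathbb P^\pi(E_H^c)\le\sum_h\mathbb E^\pi\big[\mathbf 1_{E_h}\mathbf 1_{U_h}(z_h)\big]+A\sqrt{CA}\sum_{h=1}^{H-2}\big\|K_h(\ell_{h+1}\mathbf 1_{U_{h+1}^c})\big\|_{\nu_h}.\tag{2}$$

The level-$h$ roll-in is the level-$(h+2)$ roll-in conditioned on $\tau\le h$, an event of probability at least $1/3$. Hence
$$\nu_h'(\ell_{h+1})\le3\sigma_{h+2}(S_{h+2})\le3\kappa/C.$$
The set $S_{h+2}$ is determined by $\pi_1,\dots,\pi_t$, so Lemma 3 applies. Each norm in (2) therefore has expectation at most
$$\sqrt{9\kappa^2\Lambda/C^2+2\kappa/J}\le4\kappa L^{-3}.$$

Take the supremum over $\pi$ in (2) and apply Lemma 4:
$$\mathbf E\sup_\pi\mathbb P^\pi(E_H^c)\le\sum_h\mathbf E\,d_h^{\pi_{t+1}}(U_{t,h})+\xi+\frac{4\kappa A^{3/2}H}L .$$
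We have $\xi\le\kappa A^2H^2/L\le0.1\,\epsilon/H$. For a uniformly random round, Lemma 5 now yields
$$\mathbf E\sup_\pi\mathbb P^\pi(E_H^c)\le\frac{8\kappa A^2H^2}L\le\frac{0.8\,\epsilon}H .$$

Every policy satisfies
$$v(\pi)\le\sum_h\mathbb E^\pi[\mathbf 1_{E_h}r_h(z_h)]+H\,\mathbb P^\pi(E_H^c).$$
Lemma 4, applied to the final call of Plan, gives $\mathbb E[\mathrm{Gap}]\le\xi+0.8\,\epsilon\le\epsilon$.

There are $O(NHJ/\eta)=O(HL^{25})$ learner calls. Each example takes at most two episodes, and the anchors take at most $NHJM$ more. Testing membership in a flagged set takes at most $J/\eta$ evaluations of learned functions. Each label or action needs at most $H+A$ such tests and $1/\eta+A$ further evaluations. ∎

### A.2 Detailed Proof

*Proof of Lemma 1.* Let $k'\le k$ be the dimension of the span of $\phi^\star(\mathcal Z_{h-1})$. Choose inputs $z^1,\dots,z^{k'}$ whose features have absolute determinant, within this span, at least half the supremum. By Cramer's rule, every feature can be written as $\phi^\star(z)=\sum_jc_j\phi^\star(z^j)$ with $|c_j|\le2$.

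Apply Assumption 1 with $V=\mathbf 1_B$ for a set $B$. This gives
$$P_{h-1}(B\mid z)=\sum_jc_jP_{h-1}(B\mid z^j).$$
So we may take $\mu_h=2\sum_jP_{h-1}(\cdot\mid z^j)$. ∎

*Proof of Lemma 2.* Put $\gamma=\sqrt\eta$ and $e_b=y-p_b$. The label $e_b/2$ lies in $[-1,1]$, and $\gamma F^\star$ belongs to the class. Comparing $\hat f_b$ with $\gamma F^\star$ and expanding the squares gives
$$\mathbb E[\hat f_b^2-e_b\hat f_b]\le-\gamma\,\mathbb E[e_bF^\star]+2\gamma^2 .$$
Clipping cannot increase the distance to $y$, so
$$e_{b+1}^2\le(e_b-\hat f_b+\gamma G_b)^2\le e_b^2+2(\hat f_b^2-e_b\hat f_b)+2\gamma e_bG_b+2\gamma^2 .$$
Therefore
$$\mathbb E\,e_{b+1}^2\le\mathbb E\,e_b^2-2\gamma\,\mathbb E[e_b(F^\star-G_b)]+6\gamma^2 .$$

Sum over the $\gamma^{-2}$ steps and use $e_1^2\le1$. The average of $\mathbb E[e_b(F^\star-G_b)]$ over $b$ is then at most $\gamma/2+3\gamma$.

Finally, $p_b(F^\star-G_b)\le0$ pointwise, because $G_b=\mathbf 1\{p_b>0\}$ and $0\le F^\star\le1$. Thus $y(F^\star-G_b)\le e_b(F^\star-G_b)$, which proves the lemma. ∎

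*Proof of Lemma 3.* In a fixed task, define
$$\Gamma_j(F)=\mathbb E\big[F(z,z')\mathbf 1\{z'\notin U^j\}\big]-\Lambda\,\mathbb E\big[F(z,\tilde z')\mathbf 1\{\tilde z'\notin U^j\}\big],$$
where the expectations are over two independent transitions. For the examples of step $j$, the average of $\Gamma_j(F)$ over tasks is $2\Lambda\,\mathbb E[yF]$. Let $F^\star$ be any $[0,1]$-valued member of $\mathcal G_h^{\otimes M}$ fixed before the call. By Lemma 2,
$$\mathbf E\,\Gamma_j(F^\star)\le\mathbf E\,\Gamma_j(F_j)+8\Lambda\sqrt\eta.\tag{3}$$

Let $\Delta_j=U^{j+1}\setminus U^j$. The anchor has law $\nu_h$ and is independent of $F_j$ and $U^j$. Hence
$$\Gamma_j(F_j)=\mathbb E_{z^\circ}\big[K_h\mathbf 1_{\Delta_j}(z^\circ)-\Lambda\,\nu_h'(\Delta_j)\big].$$

Let $\bar\mu=\mu_{h+1}\otimes\mathrm{Unif}(\mathcal A)$. By Lemma 1, $K_h\mathbf 1_\Delta(z)\le\bar\mu(\Delta)$ for every set $\Delta$ and every $z$. This applies even though $\Delta_j$ depends on the anchor. The sets $\Delta_j$ partition $U$, and $\bar\mu$ has mass at most $\kappa$. Therefore
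$$\sum_{j<J}\mathbf E\,\Gamma_j(F_j)\le\kappa-\Lambda\,\mathbf E\,\nu_h'(U).$$
Since $8J\Lambda\sqrt\eta=8/L\le\kappa$, summing (3) gives
$$\sum_{j<J}\mathbf E\,\Gamma_j(F^\star)+\Lambda\,\mathbf E\,\nu_h'(U)\le2\kappa.\tag{4}$$
Taking $F^\star=0$ proves the first claim.

For the second claim, let $g=K_h\ell$ and $F^\star(z,z')=g(z)\ell(z')$. In every task, both factors are backups of $[0,1]$-valued functions. They are therefore linear in the same backbone $\phi^\star$, and $F^\star\in\mathcal G_h^{\otimes M}$.

Since $U^j\subseteq U$, both $g$ and $K_h(\ell\mathbf 1_{(U^j)^c})$ are at least $K_h(\ell\mathbf 1_{U^c})\ge0$. Also $\nu_h(g)=\nu_h'(\ell)$. It follows that
$$\Gamma_j(F^\star)\ge\nu_h\big(g\cdot K_h(\ell\mathbf 1_{(U^j)^c})\big)-\Lambda\,\nu_h(g)\,\nu_h'(\ell)\ge\big\|K_h(\ell\mathbf 1_{U^c})\big\|_{\nu_h}^2-\Lambda\,\nu_h'(\ell)^2 .$$
Substitute this in (4) and divide by $J$. ∎

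*Proof of Lemma 4.* Let $Q_h$ and $V_h$ be the value functions of $\hat\pi$ for the rewards $c$. The label at level $h$ has conditional mean $\mathcal P_hV_{h+1}/H$ or $(r_h+\mathcal P_hV_{h+1})/H$. Since $0\le V_{h+1}\le H-1$, this mean belongs to $\mathcal F_h^{\otimes M}$.

The excess loss therefore equals the mean squared estimation error. Thus $e_h=\hat Q_h-Q_h$ satisfies $\mathbf E\|e_h\|_{\nu_h}\le H\sqrt\eta$.

As $\hat\pi_h$ is greedy, every action $a$ satisfies
$$V_h(s)\ge Q_h(s,a)-2\max_{a'}|e_h(s,a')|.$$
Use (1), together with $V_{h+1}\ge0$ and $E_{h+1}\subseteq E_h$. For every policy $\pi$,
$$\mathbb E^\pi[\mathbf 1_{E_h}V_h(s_h)]\ge\mathbb E^\pi[\mathbf 1_{E_h}c_h(z_h)]+\mathbb E^\pi[\mathbf 1_{E_{h+1}}V_{h+1}(s_{h+1})]-2\sqrt{CA}\,\|e_h\|_{\nu_h},$$
where the middle term is zero at $h=H$. At $h=1$ the left side is $\sum_hd_h^{\hat\pi}(c_h)$. Sum over $h$, take the supremum over $\pi$, and then take expectations. ∎

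*Proof of Lemma 5.* Fix a task and a level $2\le h\le H-1$, and write $U_t$ for $U_{t,h}$. Let $m$ be the product of $\mu_h$ and counting measure on $\mathcal A$. It has mass at most $\kappa A$ and dominates every $d_h^\pi$.

The sets $U_t\setminus\bigcup_{u>t}U_u$ are disjoint. Therefore
$$\sum_{t=1}^Nd_h^{\pi_{t+1}}(U_t)\le\kappa A+\sum_{u=1}^N\sum_{t<u}d_h^{\pi_{t+1}}(U_u).$$

In round $u$, the level-$(h-1)$ roll-in chooses any given $\pi_j$ with $j\le u$, together with $\tau=h-1$, with probability at least $1/(NH)$. It then takes two uniform actions. Hence $\sum_{j\le u}d_h^{\pi_j}\le NHA^2\,\nu_{h-1}'$ in that round. By Lemma 3,
$$\frac1N\sum_t\mathbf E\,d_h^{\pi_{t+1}}(U_t)\le\frac{\kappa A}N+\frac{2\kappa NHA^2}\Lambda\le\frac{3\kappa A^2H}L .$$
Sum over the levels. ∎

### A.3 Agents with Resets

With resets, modify Flag as follows. In step $j$, draw the anchors first. Fix $z=z^\circ$ in all examples, and sample $z'$ by resetting to the anchor. Run Boost for the class $\mathcal F_{h+1}^{\otimes M}$ on the second input alone, and add the accepted inputs to $U^j$.

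The comparator $g(z^\circ)\ell(\cdot)$ lies in this class, since $g(z^\circ)\in[0,1]$ only rescales the heads. Apply Lemma 2 conditionally on the anchors, and then average over them. This gives
$$\mathbf E\,\Gamma_j(F^\star)\le\mathbf E\big[K_h\mathbf 1_{\Delta_j}(z^\circ)-\Lambda\,\nu_h'(\Delta_j)\big]+8\Lambda\sqrt\eta$$
for $F^\star=0$ and for $F^\star(z,z')=g(z)\ell(z')$. Inequality (4) follows for these two choices, and the rest of the proof is unchanged.

## B Lower Bound Analysis

*Proof of Theorem 2.* We hide a combination lock among decoys that have the same distribution as the lock at each single level. The idea of hiding a lock in this way is related to the constructions of [22].

**Construction.** Let $\mathcal A=\{0,1\}$. A state at each level is a vector $s\in\{0,1,\bot\}^{2^H}$. For $c\in[2^H]$, let $\phi_c(s,a)=(1,0)$ if $s_c=a$, and $\phi_c(s,a)=(0,1)$ otherwise. Let $p_h$ give probability $2^{-h}$ to each bit, and the remaining probability to $\bot$.

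Draw a secret index $c^\star$ uniformly. At level $h$, all other coordinates are independent draws from $p_h$. The secret coordinate is a fresh uniform bit at level 1, and also whenever the preceding action matched it. Otherwise it is $\bot$. The only nonzero reward is $1$, for a match at level $H$. Assumption 1 holds with $\phi_{c^\star}$, and the optimal value is $1$.

**The restricted run.** Sample the decoy coordinates and the secret bits in advance, for every episode and level. Consider a run of the agent in which all rewards are zero, the oracle minimizes only over $c\ne c^\star$, and any attempt to evaluate $\phi_{c^\star}$ stops the run. This run is independent of the secret bits.

Use its actions and the secret bits to define the secret coordinates. Consider the following events.

- $B_0$: the restricted run tries to evaluate $\phi_{c^\star}$.
- $B_h$, for $h\in[H]$: one of its level-$h$ calls would return $c^\star$ if that index were allowed.
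- $B_{H+1}$: one of its episodes matches all $H$ bits.

If none of these occurs, the real run equals the restricted run and earns no reward. Clearly $\mathbb P(B_{H+1})\le q2^{-H}$.

**Comparison with a null model.** Condition on $c^\star$, the decoys and the agent's coins, which together determine the restricted run. At any one level $h$, the secret coordinates of the visited states are then independent with law $p_h$. So each of $B_0,\dots,B_H$ has the same probability as in a null model where all coordinates at all levels are independent and all rewards are zero.

In the null model, the unrestricted run is independent of $c^\star$. It evaluates or is returned at most $q$ indices, so it meets $c^\star$ with probability at most $q2^{-H}$. It agrees with the restricted run until the first of $B_0,\dots,B_H$ occurs, and at that moment it meets $c^\star$. Hence each of these events has probability at most $q2^{-H}$.

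A union bound proves the claim on average over $c^\star$, and therefore for some $c^\star$. ∎

## C Supervised Learner Analysis

By Theorem 1, it is enough to construct a learner in each case.

*Proof of Theorem 3.* Minimize the empirical loss of the clipped predictor, or of the clipped product, over all backbones and all heads of norm at most $D$. This class contains the class in Assumption 2.

Cover $\Phi$ at scale $\alpha=\eta/(64D^2)$ and each head at scale $\alpha D$. The resulting cover has at most $\mathcal N(\Phi,\alpha)(3/\alpha)^{2Mk}$ elements. Passing to it changes a prediction by at most $4\alpha D^2$, and a loss by at most $\eta/4$. Hoeffding's inequality and a union bound give
$$n(\eta)=O\big(\eta^{-2}\,[\,\log\mathcal N(\Phi,\alpha)+Mk\log(3/\alpha)\,]\big).\qquad∎$$

*Proof of Theorem 4.* At each level, choose a basis of bounded functions for the span of the rewards and backups. Apply John's theorem to the closed symmetric convex hull of the resulting feature vectors. After a change of basis, the features have norm at most $1$, and every linear function bounded by $1$ has a head of norm at most $\sqrt k$. So Assumption 1 holds with $D=\sqrt k$ for the class of maps $B_h^\top\psi$ with values in the unit ball.

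Identify an example's input with $x=\psi(z)$ or $x=\psi(z)\otimes\psi(z')$, a vector of dimension $p\le d^2$. In both cases every comparator has the form $\langle B^\top x,w_i\rangle$, with $\|B^\top x\|_2\le1$ on the domain and $\|w_i\|_2\le k$.

**Relaxation.** Given examples $(i_j,x_j,y_j)_{j\le n}$, solve the following variant of max-norm regression [29], where $\Theta_i$ is column $i$ of $\Theta$:
$$\min\ \frac1n\sum_j(x_j^\top\Theta_{i_j}-y_j)^2\quad\text{s.t.}\quad Z=\begin{pmatrix}Q&\Theta\\\Theta^\top&R\end{pmatrix}\succeq0,\quad x_j^\top Qx_j\le1\ \ \forall j,\quad R_{ii}\le k^2\ \ \forall i.$$
Every comparator is feasible, with $Q=BB^\top$, $\Theta=BW$ and $R=W^\top W$, where $W$ has columns $w_i$.

To solve the program, restrict to the span of the $x_j$ and change coordinates so that $\frac1n\sum_jx_jx_j^\top=I$. Then $\operatorname{tr}Z\le1+Mk^2$ and $\|x_j\|_2^2\le n$. The feasible set is thus polynomially bounded and contains a ball of inverse-polynomial radius. The ellipsoid method finds a solution within $\eta/3$ of optimal in polynomial time.

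**Rounding.** Let $m=\lceil6k^2/\eta\rceil$. Draw independent vectors $(b_l,c_l)\sim N(0,Z)$ for $l\in[m]$, and return
$$\hat f(i,x)=\mathrm{clip}\Big(\frac1m\sum_{l=1}^mc_{l,i}\,\langle b_l,x\rangle\Big).$$
At a training example, each summand has mean $x^\top\Theta_i$ and variance at most $2k^2$. Clipping cannot increase the loss. So rounding raises the expected empirical loss by at most $2k^2/m\le\eta/3$.

**Generalization.** For fixed $(i,x)$, the unclipped output is a polynomial of degree two in $m(p+M)$ real parameters. The class of all such functions has pseudo-dimension $O(m(p+M))$ [30, Theorem 8.3], and clipping does not increase it.

For a bounded class of pseudo-dimension $P$, the expected uniform deviation of the squared loss is $\tilde O(\sqrt{P/n})$ [30, Part III]. Hence $n(\eta)=\tilde O\big(k^2(M+d^2)/\eta^3\big)$ suffices. The logarithmic factors here depend only on $1/\eta$, since they are logarithms of $n/P$. ∎

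*Proof of Corollary 1.* We use the kernel of [31],
$$\mathsf K(x,x')=\frac1{2-\langle x,x'\rangle}=\sum_{j\ge0}2^{-j-1}\langle x,x'\rangle^j,$$
which is at most $1$ on the unit ball.

Write $\mathrm{sigmoid}(u)=\sum_j\beta_ju^j$. This series has radius of convergence $\pi>\sqrt2$. Each neuron therefore has squared kernel norm at most $\sum_j2^{j+1}\beta_j^2$, an absolute constant. It follows that each task's comparator has norm at most $R=O(D^2)$, for $\mathsf K$ on inputs and for $\mathsf K\otimes\mathsf K$ on pairs.

In each task, solve the convex least-squares problem over the ball of radius $R$, and clip the result. The joint class has Rademacher complexity at most $R\sqrt{M/n}$, and the loss is $O(R)$-Lipschitz on its range. The standard risk bound [32] gives expected excess loss $O(R^2\sqrt{M/n})$. So $n(\eta)=O(MD^8/\eta^2)$ suffices. ∎
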